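\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\inbox}[1]{\par\medskip\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\kB}{\kappa_{\rm B}}
\newcommand{\kC}{\kappa_{\rm C}}
\newcommand{\kE}{\kappa_{\rm E}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Backward-error complexity of Adagrad and its variants\\
for nonconvex optimization problems\\ with bound constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extension of Adagrad to bound constraints due to Gratton, Jerad and Toint
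makes its own criticality measure smaller than $\epsilon$ in
$\calO(\epsilon^{-2})$ iterations. We ask how long it takes to solve a nearby
problem, whose gradient is within $\epsilon$ and whose bounds are within $\delta$
of the given ones. For Cauchy steps, the worst case is shown to be of exact order
$\epsilon^{-4}\log^2(1+\epsilon/\sqrt{\delta})$. In particular, making the
projected gradient smaller than $\epsilon$ takes $\Theta(\epsilon^{-3})$
iterations, and neither exact Hessians nor convex quadratic models improve this
exponent. The formula follows from a single equation which gives matching upper
and lower bounds for a class of criticality measures. This equation also yields
the order $\epsilon^{-2}\log^2(2+\epsilon/\delta)$ for a more recent variant based
on the projected gradient, and points to a measure for which the order is
$\epsilon^{-2}$ for every $\delta$, zero included.
\end{abstract}

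\section{Introduction}

Adagrad \cite{DHS} divides each component of the gradient by the square root of
its accumulated squares. When the variables are subject to bounds, the gradient
need not vanish at a solution, and it is natural to put a criticality measure in
its place. Gratton, Jerad and Toint \cite{GJT} do this in their \al{ASTR1B}
algorithm, a trust-region method which never evaluates the objective function.
Their measure $\chi_i$ is the size of the $i$-th partial derivative times the
distance (capped at one) to the bound towards which descent pushes the variable.
They prove that $\|\chi\|\le\epsilon$ is reached in $\calO(\epsilon^{-2})$
iterations, which is the order known for the projected gradient method, and they
motivate the measure by its backward stability.

This motivation raises a question which, as far as we know, has not been
considered: \emph{how many iterations does the algorithm need to achieve a
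prescribed backward error?} In the analysis of \cite{GMT}, a point is acceptable
if it is exactly critical for a nearby problem. Two tolerances are involved,
$\epsilon$ on the gradient and $\delta$ on the bounds. The choice $\delta=\epsilon$
is the usual test on the projected gradient, while $\delta\ll\epsilon$ is
appropriate when the bounds are known more accurately than the objective. The
theory of \cite{GJT} gives $\calO(\epsilon^{-2}\delta^{-2})$ iterations, hence
$\calO(\epsilon^{-4})$ for the projected gradient. Its slow examples have no
constraints and only show that the exponent is at least two.

We determine the exact order for all $\epsilon$ and $\delta$. The measure defines
the trust region, and therefore the speed at which a variable can approach its
bound. We thus allow a general measure $\phi(d,a)$, where $d$ is the distance to
the bound and $a$ the size of the partial derivative. Under the conditions of
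Section~\ref{law-s}, the worst-case number of iterations is of order $h^{-2}$,
where $h$ solves
\begin{equation}\label{law}
h\int_\delta^{\delta+h}\frac{dt}{\phi(t,\epsilon)}=\epsilon .
\end{equation}

The closest later work is the \al{ADAGB2} algorithm of Bellavia, Gratton, Morini
and Toint \cite{BGMT}, which replaces $\chi$ by the projected gradient and makes
the latter small in $\calO(\epsilon^{-2})$ iterations (see \cite{Ser} for a block
version). This settles the case $\delta\ge\epsilon$ for that algorithm. Equation
\eqref{law} shows that a smaller $\delta$ costs a factor $\log^2(\epsilon/\delta)$,
and that another measure removes this factor. The order $\epsilon^{-2}$ with
$\delta=0$ is classical for methods taking full projected steps \cite{Nes}, for
which Wang and Yurtsever \cite{WY} have proposed an Adagrad-like stepsize. Our
results show which measures retain this order in the trust-region framework, and
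how much the measures in current use lose.

The scaling in $\chi$ is a capped form of that of Coleman and Li \cite{CL}. Similar
scalings appear in the complexity analyses of \cite{HLY,OW,WX}, and Xie and Wright
\cite{XW} compare the resulting notions of approximate criticality. Such pointwise
comparisons cannot give our bounds, which depend on the trajectory. The time
needed to identify active constraints is studied in \cite{NSH} under strong
convexity and nondegeneracy, neither of which is assumed here. Finally, one of our
two slow examples is built from prescribed iterates, as in \cite{CGT}, and hides a
long path in a bounded region, an idea found in \cite{Vav}.

Section~\ref{algo-s} describes the algorithms and their basic properties.
Section~\ref{proj-s} treats the projected gradient for \al{ASTR1B}, and
Section~\ref{law-s} treats general tolerances and measures. Some open questions
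are listed in Section~\ref{concl-s}. The two lower bounds are proved in the
appendices.

\section{Adagrad-like methods with a general criticality measure}\label{algo-s}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad
\calF=\{x\in\R^n\mid \ell_i\le x_i\le u_i,\ i=1,\dots,n\},
\end{equation}
where infinite bounds are allowed, under the following assumptions.
\begin{description}
\item[AS.1:] $f$ is differentiable on $\R^n$ and its gradient $g$ is Lipschitz
continuous with constant $L>0$.
\item[AS.2:] the starting point $x_0\in\calF$ satisfies
$f(x_0)-\inf_\calF f\le\Gamma_0<\infty$.
\end{description}
For $x\in\calF$, let $d_i(x)$ be $x_i-\ell_i$ if $g_i(x)>0$, $u_i-x_i$ if
$g_i(x)<0$, and zero otherwise. Given $\epsilon\in(0,1]$ and $\delta\in[0,1]$, we
call $x$ \emph{$(\epsilon,\delta)$-critical} if
\begin{equation}\label{crit}
|g_i(x)|\le\epsilon\quad\mbox{or}\quad d_i(x)\le\delta\qquad(i=1,\dots,n).
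\end{equation}
Equivalently, $x$ can be made exactly first-order critical by changing each
component of the gradient by at most $\epsilon$ and each bound by at most $\delta$.
The measure of \cite{GJT} and the components of the projected gradient are
\[
\chi_i(x)=\min[1,d_i(x)]\,|g_i(x)|,\qquad
\pi_i(x)=\big|[x-P_\calF(x-g(x))]_i\big|=\min[d_i(x),|g_i(x)|].
\]
Thus $x$ is $(\epsilon,\epsilon)$-critical if and only if
$\|\pi(x)\|_\infty\le\epsilon$. Both measures have the form $\phi(d_i,|g_i|)$ for a
function $\phi$ of the following type.
\begin{description}
\item[AS.3:] $\phi:[0,\infty]\times[0,\infty)\to[0,\infty)$ is nondecreasing in
each argument and positive when both are positive. Moreover $\phi(d,a)\le a$, with
equality if $d\ge\max[1,a]$, and there is a constant $\kappa_\phi\ge2$ such that,
for $a>0$,
\[
\min[\phi(d,a),\phi(d,a)^2]\le da\qquad\mbox{and}\qquad
\phi(2d,2a)\le\kappa_\phi\,\phi(d,a).
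\]
\end{description}
Our three main examples, all satisfying AS.3 with $\kappa_\phi=4$, are
\[
\phi_\chi(d,a)=a\min[1,d],\qquad \phi_\pi(d,a)=\min[d,a],\qquad
\phi_*(d,a)=\sqrt{a\min[d,a]}.
\]
A subscript $k$ indicates evaluation at the iterate $x_k$, and $\|\cdot\|$ is the
Euclidean norm.

\inbox{\smallskip{\bf Algorithm 2.1: {\sf ASTR1B}($\phi$)}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$,
$\varsigma,\vartheta,\tau\in(0,1]$ and $\kB\ge1$, and let $k=0$.
\item[Step 1: Trust region.] Evaluate $g_k$. For each $i$, set
$\phi_{i,k}=\phi(d_{i,k},|g_{i,k}|)$ and
\[
v_{i,k}=\Big(\varsigma+\sum_{j=0}^k\phi_{i,j}^2\Big)^{1/2},\qquad
w_{i,k}\in[\sqrt\vartheta\,v_{i,k},v_{i,k}],\qquad
\Delta_{i,k}=\frac{\phi_{i,k}}{w_{i,k}}.
\]
\item[Step 2: Model.] Choose a symmetric $B_k$ with $\|B_k\|\le\kB$, and let
$m_k(s)=g_k^Ts+\frac12s^TB_ks$.
\item[Step 3: Step.] Let $s_{i,k}^L=-\sgn(g_{i,k})\min[d_{i,k},\Delta_{i,k}]$. The
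Cauchy step is $s_k^Q=\gamma_ks_k^L$, where $\gamma_k$ is the largest minimizer of
$m_k(\gamma s_k^L)$ on $[0,1]$. Choose $s_k$ with
\begin{equation}\label{step}
x_k+s_k\in\calF,\qquad |s_{i,k}|\le\Delta_{i,k}\ \ (i=1,\dots,n),\qquad
m_k(s_k)\le\tau\,m_k(s_k^Q).
\end{equation}
\item[Step 4: Update.] Set $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and go to
Step~1.
\end{description}}

For $\phi=\phi_\chi$, this is \al{ASTR1B} with the Adagrad weights of
\cite[Section~3]{GJT}. For $\phi=\phi_\pi$ and $\varsigma=\vartheta=1$, it is
\al{ADAGB2} with exact gradients (and with the parameters $\varsigma$ and
$\kappa_s$ of \cite{BGMT} equal to one). On unconstrained problems, all choices of
$\phi$ give the same algorithm.

We use throughout the notation
\[
\omega=\sqrt{\vartheta\varsigma},\qquad \kC=\frac{\tau\omega}{2\kB},\qquad
E_k=|g_k^Ts_k^L|=\sum_{i=1}^n|g_{i,k}|\,|s_{i,k}^L| .
\]
The next two lemmas adapt arguments of \cite{GJT,BGMT} to a general $\phi$.

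\inbox{\begin{lemma}\label{cauchy}
Suppose that AS.3 holds. Then, for all $k\ge0$,
\[
E_k\ge\omega\|s_k^L\|^2,\qquad
E_k\ge\omega\sum_{i=1}^n\frac{\phi_{i,k}^2}{w_{i,k}},\qquad
\gamma_k\ge\frac{\omega}{\kB},\qquad m_k(s_k)\le-\kC E_k .
\]
\end{lemma}}

\begin{proof}
Step~1 gives $w_{i,k}\ge\omega\max[1,\phi_{i,k}]$. The first inequality follows
from $|g_{i,k}|\ge\phi_{i,k}=w_{i,k}\Delta_{i,k}\ge\omega|s^L_{i,k}|$. If
$|s_{i,k}^L|=\Delta_{i,k}$, then $|g_{i,k}s^L_{i,k}|\ge\phi_{i,k}^2/w_{i,k}$.
Otherwise AS.3 gives
\[
|g_{i,k}s^L_{i,k}|=|g_{i,k}|\,d_{i,k}\ge\frac{\phi_{i,k}^2}{\max[1,\phi_{i,k}]}
\ge\omega\frac{\phi_{i,k}^2}{w_{i,k}},
\]
and the second inequality follows. If $\gamma_k<1$, then
$\gamma_k=E_k/((s_k^L)^TB_ks_k^L)\ge\omega/\kB$. In all cases
$\gamma_k(s_k^L)^TB_ks_k^L\le E_k$, so that $m_k(s_k^Q)\le-\frac12\gamma_kE_k$,
which gives the last inequality.
\end{proof}

\inbox{\begin{lemma}\label{energy}
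Suppose that AS.1--AS.3 hold. There are constants $W\ge1$ and $\kE$, depending only
on $n$, $L$, $\Gamma_0$ and the constants of Step~0, such that
\[
\omega\le w_{i,k}\le v_{i,k}\le W\quad\mbox{for all $i$ and $k$,}\qquad
\sum_{k=0}^\infty\big(E_k+\|s_k\|^2\big)\le\kE .
\]
\end{lemma}}

\begin{proof}
Let $V_k=\max_iv_{i,k}$ and $v_{i,-1}=\sqrt\varsigma$. Since
$\phi_{i,j}^2/v_{i,j}^2\le\log(v_{i,j}^2/v_{i,j-1}^2)$,
\begin{equation}\label{sums}
\sum_{j=0}^k\|s_j\|^2\le\frac n\vartheta\log\frac{V_k^2}{\varsigma}.
\end{equation}
Lemma~\ref{cauchy} gives
$\sum_{j\le k}E_j\ge\omega(V_k^2-\varsigma)/V_k\ge\omega(V_k-1)$ and, with AS.1,
$f(x_{j+1})\le f(x_j)-\kC E_j+\frac12(\kB+L)\|s_j\|^2$. Summation yields
\begin{equation}\label{sumE}
\kC\,\omega(V_k-1)\le\kC\sum_{j=0}^kE_j
\le\Gamma_0+\frac{n(\kB+L)}{2\vartheta}\log\frac{V_k^2}{\varsigma}.
\end{equation}
The values of $V_k$ for which the left-hand side is at most the right-hand side
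form a bounded set containing one. We take for $W$ its supremum. Replacing $V_k$
by $W$ on the right of \eqref{sums} and \eqref{sumE} then defines $\kE$.
\end{proof}

\section{The projected gradient along the iterates of {\sf ASTR1B}}\label{proj-s}

In this section $\phi=\phi_\chi$, and any step satisfying \eqref{step} is allowed.
The bound $\calO(\epsilon^{-2}\delta^{-2})$ is improved by counting the decrease
$E_k$ instead of $\|\chi_k\|^2$.

\inbox{\begin{theorem}\label{cubic}
Suppose that AS.1 and AS.2 hold and that $\phi=\phi_\chi$. For
$\epsilon,\delta\in(0,1]$, at most $W\kE\,\epsilon^{-2}\delta^{-1}$ iterates fail
to be $(\epsilon,\delta)$-critical. Moreover
\[
\sum_{k=0}^\infty\|\pi_k\|_\infty^3<\infty,\qquad\mbox{and hence}\qquad
\min_{j\le k}\|\pi_j\|_\infty=o(k^{-1/3}).
\]
\end{theorem}}

\begin{proof}
If $|g_{i,k}|\ge\epsilon$ and $d_{i,k}\ge\delta$, then
$E_k\ge\epsilon\min[\delta,\delta\epsilon/W]=\delta\epsilon^2/W$. In particular,
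$E_k\ge\min[1,\|\pi_k\|_\infty]^3/W$. Both claims follow from Lemma~\ref{energy}.
\end{proof}

The corresponding rate for the projected gradient method is $k^{-1/2}$. The
difference is real. It occurs on a single function of two variables, and it
persists when curvature is used and the model is minimized accurately.

\inbox{\begin{theorem}\label{valley}
Let $\phi=\phi_\chi$, and fix $\eta>0$ and the constants of Step~0. There exist a
$C^\infty$ function and a starting point satisfying AS.1 and AS.2 on
$\calF=[0,\infty)\times\R$, and a constant $c>0$, such that
\[
\|\pi_k\|_\infty\ge\frac{c}{(k+1)^{\frac13+\eta}}\qquad(k\ge0)
\]
for every run of the algorithm in which each $B_k$ is either positive semidefinite
or equal to $\nabla^2f(x_k)$.
\end{theorem}}

\begin{proof}
The function has a narrow valley which winds along the bound. Where the valley is
at distance $r$ from the bound, each turn decreases $f$ by $\calO(r^2)$. But the
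turn also forces a move of order $r$ towards the bound, with steps of length
$\calO(r^2)$. The details are in Appendix~\ref{valley-a}.
\end{proof}

This covers $B_k=0$ as well as bounded BFGS approximations. There is no conflict
with the bound of \cite{GJT}, because $\chi_k$ is much smaller than $\pi_k$ during
the slow moves.

\section{General tolerances and general measures}\label{law-s}

Condition \eqref{step} allows a variable to stand still while the others provide
the model decrease. Because of this, the first bound of Theorem~\ref{cubic} cannot
be improved for arbitrary steps. Indeed, let $\tau=\frac12$, $B_k=0$ and
$f(\xi,\zeta)=2\epsilon\xi-\nu\zeta$ on $[0,\infty)\times[0,1+1/\nu]$, and start
from $(2\delta,0)$. If $\nu\le1$ is a large enough fixed multiple of
$\epsilon\sqrt\delta$, one may move only $\zeta$ for at least $\omega/\nu^2$
iterations. We now exclude such behaviour by asking for some progress in every
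variable.
\begin{description}
\item[AS.4:] there is a constant $\beta\in(0,1]$ such that, for all $i$ and $k$,
\[
-\sgn(g_{i,k})\,s_{i,k}\ge\min\left[d_{i,k},\
\beta\,\frac{\phi(d_{i,k},\min[1,|g_{i,k}|])}{w_{i,k}}\right].
\]
\end{description}
This holds with $\beta=1$ for the purely first-order method ($B_k=0$ and
$s_k=s_k^L$). For $\phi_\chi$ and $\phi_\pi$, it holds for the Cauchy step and any
$B_k$ with $\beta=\omega^2/\kB$, because $\phi(d,1)\le d$ and
$\gamma_k\ge\omega/\kB$. For any $\phi$ and $B_k$, it holds for
$s_{i,k}=-\sgn(g_{i,k})\min[d_{i,k},\beta\Delta_{i,k}]$ with $\beta=\omega/\kB$.
This last step satisfies \eqref{step} when $\tau\le\beta^2/3$, since
$m_k(s_k)\le-\frac12\beta E_k$ and $m_k(s_k^Q)\ge-\frac3{2\beta}E_k$.

Define
\[
J(\xi)=\int_\delta^\xi\frac{dt}{\phi(t,\epsilon)}\qquad(\xi>0),
\]
assuming that the integral converges if $\delta=0$. The function
$h\mapsto hJ(\delta+h)$ increases continuously from zero and is at least
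$h^2/\epsilon$. Equation \eqref{law} thus has a unique positive solution $h$, and
$h\le\epsilon$.

The equation balances two durations. A variable at distance $\delta+h$ from its
bound, with a partial derivative of size $\epsilon$, needs about $J(\delta+h)$
iterations to satisfy \eqref{crit}. Meanwhile, Lemma~\ref{energy} allows steps of
length $h$ for about $h^{-2}$ iterations, and $\epsilon/h$ such steps can create a
new violation of \eqref{crit} in another variable.

\inbox{\begin{theorem}\label{upper}
Suppose that AS.1--AS.4 hold, and let $c=\beta/(\kappa_\phi W)$. Then the number of
iterates which are not $(\epsilon,\delta)$-critical is at most
\[
\left(\frac2c+\kE\max\left[\frac4c,\frac{16L^2}{c^2}\right]\right)\frac1{h^2}.
\]
\end{theorem}}

\begin{proof}
Define
\[
T=\left\lfloor\frac{\epsilon}{ch}\right\rfloor+1\le\frac{2\epsilon}{ch}
\qquad\mbox{and}\qquad
\mu=\min\left[\frac{\epsilon h}2,\frac{\epsilon^2}{4L^2T}\right].
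\]
We claim that $x_k$ is $(\epsilon,\delta)$-critical whenever $k\ge T$ and
\begin{equation}\label{window}
\sum_{j=k-T}^{k-1}\big(E_j+\|s_j\|^2\big)\le\mu .
\end{equation}
Suppose instead that $|g_{i,k}|>\epsilon$ and $d_{i,k}>\delta$, and let
$k-T\le j<k$. By the Cauchy--Schwarz inequality,
$\|x_j-x_k\|\le\sqrt{T\mu}\le\epsilon/(2L)$. Hence $g_{i,j}$ has the sign of
$g_{i,k}$ and $|g_{i,j}|>\epsilon/2$. By AS.4, variable $i$ moves towards the same
bound in all these iterations, so that
\[
d_{i,j}>t_j:=\delta+\sum_{l=j}^{k-1}|s_{i,l}| .
\]
In particular $|s_{i,j}|<d_{i,j}$, and the minimum in AS.4 is its second term.
Therefore $s_{i,j}\ne0$ and, by AS.3,
\[
|s_{i,j}|\ge\frac\beta W\,\phi(d_{i,j},\epsilon/2)\ge c\,\phi(t_j,\epsilon)>0 .
\]
We also have $|s_{i,j}|\le|s_{i,j}^L|$, whence $E_j\ge\frac12\epsilon|s_{i,j}|$, and
\eqref{window} gives $t_{k-T}\le\delta+h$. With $t_k=\delta$, the monotonicity of
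$\phi$ now yields
\[
\frac\epsilon h=J(\delta+h)
\ge\sum_{j=k-T}^{k-1}\int_{t_{j+1}}^{t_j}\frac{dt}{\phi(t,\epsilon)}
\ge\sum_{j=k-T}^{k-1}\frac{|s_{i,j}|}{\phi(t_j,\epsilon)}\ge cT>\frac\epsilon h .
\]
This contradiction proves the claim.

Each index $j$ occurs in at most $T$ of the sums \eqref{window}. By
Lemma~\ref{energy}, \eqref{window} thus fails for at most $T\kE/\mu$ indices
$k\ge T$. The number to be bounded is then at most $T+T\kE/\mu$, and the result
follows from $T\le2\epsilon/(ch)$ and $\epsilon h\le1$.
\end{proof}

We next show that this bound is attained by every implementation. By a
\emph{method} we mean Algorithm~2.1 together with a deterministic rule which
selects $w_k$, $B_k$ and $s_k$, in accordance with AS.4, from the values of $f$ and
of any of its derivatives at $x_0,\dots,x_k$.

\inbox{\begin{theorem}\label{lower}
Suppose that AS.3 holds and consider any method. There are positive constants $L$,
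$\Gamma_0$, $R$ and $\kappa_{\rm low}$, depending only on $\beta$, $\kappa_\phi$ and
the constants of Step~0, with the following property. If
$\epsilon,\delta\in(0,1]$ and
\begin{equation}\label{interior}
\phi(t,\epsilon)\le t\qquad\mbox{for all } t\ge\delta,
\end{equation}
then there exist a $C^\infty$ function and a starting point, satisfying AS.1 and
AS.2 on $\calF=[0,R]^2\times[-R,R]^3$, for which none of the first
$\lfloor\kappa_{\rm low}h^{-2}\rfloor$ iterates is $(\epsilon,\delta)$-critical.
\end{theorem}}

\begin{proof}
Two variables take turns in violating \eqref{crit}, each being lifted away from its
bound while the other is on its way down. See Appendix~\ref{lower-a}.
\end{proof}

Note that the box is compact and independent of the tolerances. To state the
consequences, fix a method, a dimension $n\ge5$, and values of $L$ and $\Gamma_0$ at
least as large as in Theorem~\ref{lower}. Let $N(\epsilon,\delta)$ be the
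worst-case number of gradient evaluations needed to find an
$(\epsilon,\delta)$-critical point.

\inbox{\begin{corollary}\label{three}
Uniformly for $\epsilon,\delta\in(0,1]$,
\[
N(\epsilon,\delta)=
\begin{cases}
\Theta\big(\epsilon^{-4}\log^2(1+\epsilon/\sqrt\delta)\big)
  &\mbox{if }\phi=\phi_\chi\quad(\mbox{\al{ASTR1B}}),\\[1ex]
\Theta\big(\epsilon^{-2}\log^2(2+\epsilon/\delta)\big)
  &\mbox{if }\phi=\phi_\pi\quad(\mbox{\al{ADAGB2}}),\\[1ex]
\Theta\big(\epsilon^{-2}\big)&\mbox{if }\phi=\phi_* .
\end{cases}
\]
Moreover $N(\epsilon,0)$ is infinite in the first two cases and is
$\Theta(\epsilon^{-2})$ in the third.
\end{corollary}}

\begin{proof}
Theorem~\ref{lower} extends to $n>5$ by adding variables on which $f$ does not
depend. Both $\phi_\chi$ and $\phi_\pi$ satisfy \eqref{interior}, so that
$N=\Theta(h^{-2})$ for them. If $q\log(1+q)=\alpha$, the ratio
$\log(1+q)/\log(1+\sqrt\alpha)$ is positive and continuous in $q>0$, with limits $1$
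at zero and $2$ at infinity. It is therefore bounded above and away from zero. We
use this with $q=h/\delta$.

For $\phi_\chi$, we have $\frac12\epsilon t\le\phi(t,\epsilon)\le\epsilon t$ when
$t\le2$. Thus $h\log(1+h/\delta)\in[\frac12\epsilon^2,\epsilon^2]$, which gives
$h=\Theta(\epsilon^2/\log(1+\epsilon/\sqrt\delta))$.

For $\phi_\pi$, we have $h=\epsilon$ if $\delta\ge\epsilon$. Otherwise we use
$\frac12t\le\phi(t,\epsilon)\le t$ for $t\le2\epsilon$. Thus
$h\log(1+h/\delta)\in[\frac12\epsilon,\epsilon]$, which gives
$h=\Theta(\epsilon/\log(2+\epsilon/\delta))$. Since $N$ is nonincreasing in
$\delta$, it follows that $N(\epsilon,0)=\infty$ in these two cases.

For $\phi_*$ and any $\delta\ge0$, we have
$J(\delta+h)\le\int_0^\epsilon(\epsilon t)^{-1/2}dt=2$, and so $h\ge\epsilon/2$. The
matching lower bound is Theorem~\ref{lower} with $\delta=1$, for which
\eqref{interior} holds and $h=\epsilon$.
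\end{proof}

The complexity of \al{ASTR1B} therefore has two regimes. For
$\delta\ge\epsilon^2$ it is $\Theta(\epsilon^{-2}\delta^{-1})$, which is
$\Theta(\epsilon^{-3})$ for the projected gradient. Below $\delta=\epsilon^2$, the
dependence on $\delta$ is only through a squared logarithm. One might have expected
a single logarithm, because a variable with a fixed partial derivative approaches
its bound at a linear rate. But the slower this approach is, the more slowly, and
hence cheaply, the next violation can be prepared. The same square appears for
\al{ADAGB2}.

Using $\phi_*$ costs one more square root per variable and preserves the known
rates. Indeed $\phi_\pi\le\phi_*$ and $\phi_\chi\le\max[\phi_*,\phi_*^2]$, while
Lemma~\ref{energy} gives $\sum_k\phi_{i,k}^2\le W^2$. The averages of
$\|\pi_j\|^2$ and $\|\chi_j\|^2$ over the first $k$ iterations of
\al{ASTR1B}($\phi_*$) are thus both $\calO(1/k)$.

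\section{Conclusions}\label{concl-s}

The number of iterations needed by a bound-constrained Adagrad method to achieve a
given backward error is governed by equation \eqref{law}. Measures which coincide
on unconstrained problems, and which all tend to zero at the standard rate in their
own algorithm, lead to different complexities under a common stopping test. The
geometric mean of the gradient and the projected gradient keeps the standard order
for every tolerance on the bounds.

Our bounds are sharp in $\epsilon$ and $\delta$, but we have not tried to optimize
their dependence on $n$ and $L$, nor the dimension in Theorem~\ref{lower}. The
analysis also assumes exact gradients. It would be useful to know the analogue of
\eqref{law} for convex objectives, and whether $\phi_*$ retains the insensitivity
to noise observed for $\phi_\chi$ in \cite{GJT}.

\appendix

\section{Proof of Theorem~\ref{valley}}\label{valley-a}

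\textbf{The function.} Choose $p>1$ with $p/(2p+1)\le\frac13+\eta$. Let $W$ be the
constant of Lemma~\ref{energy} for $n=2$ and $L=\Gamma_0=1$, and set
$K=(24/\kC)^2$ and $M=38W/(\kC\omega)$. For $y>0$, define
\[
r(y)=y^{-p},\qquad\theta(y)=\frac{y^{p+1}}{p+1},\qquad
\psi(y)=\frac{y^{1-p}}{p-1},\qquad b(y)=r(y)\big(3+\cos\theta(y)\big),
\]
so that $\theta'=1/r$ and $\psi'=-r$. Let $q\ge0$ be a $C^\infty$ function with
$q(U)=U^2$ for $|U|\le1$ and $q(U)=0$ for $|U|\ge2$. Put
\[
U(\xi,y)=\frac{\xi-b(y)}{r(y)},\qquad \Phi=Kr^2q(U),\qquad F=\Phi+\psi .
\]
We extend $F$ to a nonnegative $C^\infty$ function on $\R^2$ by multiplying it by a
cutoff in $y$ which is zero for $y\le1$ and one for $y\ge2$. Where $y\ge1$ and
$|U|\le2$, we have $|\xi|\le6r\le6$, $\nabla U=\calO(1/r)$ and
$\nabla^2U=\calO(1/r^2)$, while $r'$ and $r''$ are $\calO(r)$. Hence $\nabla^2F$ is
bounded on $\R^2$, and $\nabla F=\calO(r)$ for $y\ge2$.

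Define $Y_m$ by $\theta(Y_m)=2\pi m$ and let $r_m=r(Y_m)$. Then
\begin{equation}\label{drop}
\psi(Y_m)-\psi(Y_{m+1})=\int_{Y_m}^{Y_{m+1}}r^2\theta'\,dy\le7r_m^2 .
\end{equation}
Fix $m_0$ such that $Y_{m_0}>2$, $|b'(y)|\le2$ for $y\ge Y_{m_0}$, and
$r_{m+1}\ge0.9\,r_m$ for $m\ge m_0$. Writing $x=(\xi,\zeta)$ and $y=M\zeta$, we take
\[
f(x)=\lambda F(\xi,M\zeta),\qquad x_0=\big(b(Y_{m_0}),\,Y_{m_0}/M\big).
\]
Here $\lambda\in(0,1]$ is so small that $f(x_0)\le1$, that AS.1 holds with
$L=\kC\omega/3\le\omega/6$, and that
\begin{equation}\label{smallg}
\|g(x)\|\le\tfrac15\,\omega\,r(y)\qquad(y\ge2).
\end{equation}
All weights then lie in $[\omega,W]$.

\medskip\noindent
\textbf{Descent along the steps.} Let $x(t)=x_k+(t-k)s_k$ for $t\in[k,k+1]$, and
suppose that $y\ge2$ at $x_k$. By \eqref{smallg}, $\Delta_{i,k}\le d_{i,k}$. Hence
$|s_{i,k}|\le|s_{i,k}^L|$, and $\|s_k\|^2\le E_k/\omega$ by Lemma~\ref{cauchy}. Since
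$B_k\succeq-LI$, we obtain for $t\in(k,k+1)$ that
\begin{equation}\label{descent}
\frac{d}{dt}f(x(t))\le m_k(s_k)+\tfrac32L\|s_k\|^2\le-\tfrac12\kC E_k
\le-\tfrac14\kC\,|g_1(x(t))|\,|\dot\xi(t)| .
\end{equation}
The last inequality uses $|g_1(x(t))s_{1,k}|\le E_k+L\|s_k\|^2\le2E_k$. As
$f>f(x_0)$ for $2\le y<Y_{m_0}$, induction on $k$ shows that the path stays in
$y\ge Y_{m_0}$ and that \eqref{descent} holds for all $k$. Furthermore,
$\omega\|s_k\|\le\|g_k\|\le\|g(x(t))\|+L\|s_k\|$ and \eqref{smallg} give
\begin{equation}\label{short}
\|s_k\|\le\tfrac14\,r(y(t))\qquad(k\le t\le k+1).
\end{equation}

\medskip\noindent
\textbf{The path stays in the valley.} Let $t_m\in[0,\infty]$ be the first time at
which $y=Y_m$. We show by induction that $|U|\le1$ and $\Phi\le10r_m^2$ at each
finite $t_m$. This is clear for $t_{m_0}=0$. Suppose that it holds at $t_m$. Between
$t_m$ and $t_{m+1}$, the monotonicity of $F$ and \eqref{drop} give
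\begin{equation}\label{range}
\psi(Y_{m+1})\le\psi\le F\le\psi(Y_{m+1})+17r_m^2 .
\end{equation}
Thus $q(U)\le17r_m^2/(Kr_{m+1}^2)\le\frac1{16}$, and $|U|\le\frac14$ by continuity.
On this part of the path we therefore have $F=K(\xi-b)^2+\psi$ and
\begin{equation}\label{tube}
r\le\xi\le5r,\qquad |g_1|=2\lambda\sqrt{K\Phi},\qquad g_2=-M(b'g_1+\lambda r).
\end{equation}

Suppose that $t_{m+1}$ is finite. Let $t'$ be the last time before $t_{m+1}$ at
which $y=Y_m$, let $t''$ be the first later time at which $\theta(y)=(2m+1)\pi$, and
let $I=[t',t'']$. On $I$ we have $r_{m+1}\le r\le r_m$ and
$b'=r'(3+\cos\theta)-\sin\theta\le0$. Moreover
\begin{equation}\label{fall}
\xi(t')-\xi(t'')\ge\tfrac{15}4r_m-\tfrac94r_m=\tfrac32r_m .
\end{equation}
If $\Phi>r_m^2$ throughout $I$, then \eqref{descent}, \eqref{tube} and \eqref{fall}
show that $F$ decreases on $I$ by at least $\frac34\kC\sqrt K\,r_m^2=18r_m^2$, which
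contradicts \eqref{range}. Hence $F\le r_m^2+\psi(Y_m)$ at some time in $I$. By
\eqref{drop}, $\Phi\le8r_m^2\le10r_{m+1}^2$ at $t_{m+1}$, and the induction is
complete.

\medskip\noindent
\textbf{Each turn is slow.} We split the decrease \eqref{fall} into three parts.
First, at most two steps lie only partly in $I$, and they contribute at most
$\frac12r_m$ in total by \eqref{short}.

Consider next the steps contained in $I$ for which $g_{1,k}<0$. For these,
\eqref{tube} and $b'\le0$ give $|g_{2,k}|\ge0.9M\lambda r_m$. Both distances
$d_{i,k}$ are infinite, so that
\[
E_k\ge\frac{g_{1,k}^2+g_{2,k}^2}{W}\ge\frac{2|g_{1,k}g_{2,k}|}{W}
\ge\frac{1.8\,\omega M\lambda r_m}{W}\,|s_{1,k}| .
\]
By \eqref{descent} and \eqref{range}, the sum of these $E_k$ is at most
$34\lambda r_m^2/\kC$. Our choice of $M$ then implies that these steps also
contribute at most $\frac12r_m$.

At least $\frac12r_m$ must therefore come from steps contained in $I$ with
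$g_{1,k}>0$. For these, $|s_{1,k}|\le\xi_kg_{1,k}/\omega\le r_m^2$ by \eqref{smallg}
and \eqref{tube}. We conclude that $t_{m+1}-t_m\ge1/(2r_m)$.

\medskip\noindent
\textbf{The rate.} Since $r_m$ is a constant multiple of $m^{-p/(p+1)}$, summation
gives $1+t_m\ge c_1m^{(2p+1)/(p+1)}$ for some $c_1>0$. Every $k$ thus lies in an
interval $[t_m,t_{m+1})$, and then $r_m\ge c_2(k+1)^{-p/(2p+1)}$ for some $c_2>0$
independent of the run. Finally, \eqref{tube} gives
$\lambda r\le2|g_1|+|g_2|\le3\|g\|_\infty$ and $\xi\ge r$ at $x_k$. Hence
$\|\pi_k\|_\infty\ge\frac13\lambda r_{m+1}\ge0.3\,\lambda r_m$, which proves the
theorem. \qed

\section{Proof of Theorem~\ref{lower}}\label{lower-a}

Write $x=(\xi_1,\xi_2,y,\zeta_1,\zeta_2)$, $z_i=\xi_i-\delta$ and $\sigma_i=(-1)^i$.
Set
\[
Z=2+\frac{2\kappa_\phi^2}{\sqrt\vartheta},\qquad R=Z+3+\omega^{-2},\qquad
x_0=(\delta+Z,\delta+Z,0,0,0).
\]
Let $A:\R\to[0,1]$ be a $C^\infty$ function equal to one on $(-\infty,1]$ and to
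zero on $[2,\infty)$, with $|A'|\le2$. Define
\[
F(x)=\sum_{i=1}^2\left[\tfrac12z_i^2
+4\epsilon^2A\Big(\frac{\sigma_iy}{\epsilon}\Big)
\sin\Big(\frac{z_i}{2\epsilon}\Big)\right].
\]
Then $F\ge-8$, $F(x_0)\le Z^2+8$, and $\nabla^2F$ is bounded by an absolute
constant. A variable with $g_{i,k}=0$ does not move, and AS.3 and AS.4 imply that
\begin{equation}\label{free}
\frac{\beta|g_{i,k}|}{w_{i,k}}\le-\sgn(g_{i,k})\,s_{i,k}\le\frac{|g_{i,k}|}{w_{i,k}}
\qquad\mbox{if }|g_{i,k}|\le1\le d_{i,k}.
\end{equation}
The last two variables serve to keep the iterates apart, so that the gradient of
$F$ can be perturbed independently at each of them.

\inbox{\begin{lemma}\label{simul}
Let $\nu\in(0,1]$ and $N=\lfloor\nu^{-2}\rfloor$. Consider any rule which chooses
$e_{1,k},e_{2,k},e_{3,k}\in[-\nu,\nu]$ as functions of $x_0,\dots,x_k$. There is a
$C^\infty$ function $f$ on which the method produces, for all $k<N$,
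\[
g_{i,k}=\partial_iF(x_k)+e_{i,k}\qquad(i=1,2,3),
\]
while $|g_{i,k}|=\nu$ and $d_{i,k}>1$ for some $i\in\{4,5\}$. It satisfies AS.1 and
AS.2 with $L$ depending only on $\beta$ and with $\Gamma_0=Z^2+17$.
\end{lemma}}

\begin{proof}
We run the method, answering its queries at $x_k$ as for the function
$F(x)+e_k^T(x-x_k)$, where one of $e_{4,k},e_{5,k}$ is $\pm\nu$ and the other is
zero. These two components are chosen so as to increase $\zeta_1$ until
$\zeta_1\ge1$, increase $\zeta_2$ once, decrease $\zeta_1$ until $\zeta_1\le0$,
increase $\zeta_2$ once, and repeat.

These moves have length at most $\nu/\omega$. Thus $|\zeta_1|\le1+1/\omega$, each
crossing of $[0,1]$ takes at least $\omega/\nu$ iterations, and
$0\le\zeta_2\le\omega^{-2}$. Both variables therefore stay at distance more than one
from their bounds. Their weights are at most $\sqrt{\varsigma+N\nu^2}\le\sqrt2$, so
each move has length at least $\beta\nu/\sqrt2$ by \eqref{free}. Now $\zeta_2$ is
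nondecreasing, and $\zeta_1$ is monotone while $\zeta_2$ is constant. Any two of
$x_0,\dots,x_{N-1}$ are hence more than $4\rho$ apart, where $\rho=\beta\nu/6$. Let
\[
f(x)=F(x)+\sum_{k<N}A\Big(\frac{\|x-x_k\|}{\rho}\Big)\,e_k^T(x-x_k).
\]
The added terms are smooth and have disjoint supports. Since $\|e_k\|\le2\nu$,
their absolute values are at most one and their Hessians are
$\calO(\nu/\rho)=\calO(1/\beta)$. Near $x_k$, $f$ coincides with the function used
to answer the queries at $x_k$, so the method generates the same iterates on $f$.
\end{proof}

Let $W$ be the constant of Lemma~\ref{energy} for $n=5$ and these $L$ and
$\Gamma_0$. It does not depend on $\epsilon$, $\delta$, $\nu$ or the rule. Set
\[
H=\frac{12W}{\beta\omega}\,h,\qquad\nu=5H,\qquad
\kappa_{\rm low}=\Big(\frac{\beta\omega}{60W}\Big)^2,
\]
so that $\nu^{-2}=\kappa_{\rm low}h^{-2}$. If $\nu>1$, there is nothing to prove. If
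$\epsilon<\nu\le1$, Lemma~\ref{simul} with any rule gives the result, because one
of the last two variables violates \eqref{crit}. We may thus assume that
$5H\le\epsilon$.

\medskip\noindent
\textbf{The rule.} Call variable $i\in\{1,2\}$ \emph{low} when $z_i\le H$. We
maintain a \emph{target} $p\in\{1,2\}$, initially $1$, and proceed as follows at
iteration $k$.
\begin{enumerate}
\item If $\sigma_py_k\ge2\epsilon$, we \emph{lift} variable $p$, that is, we
prescribe $g_{p,k}=-H/2$ if $z_{p,k}\le H/2$ and $g_{p,k}=0$ otherwise. We then
change the target.
\item Otherwise, if $\sigma_py_k\ge0$ and variable $p$ is not low, we change the
target.
\item With the resulting target $p$, we prescribe $g_{3,k}=-\sigma_p\omega H$. We
set $e_{i,k}=0$ for each $i\in\{1,2\}$ which is not lifted.
\end{enumerate}
Should this require some $|e_{i,k}|>\nu$, we use zero instead, so that
Lemma~\ref{simul} applies and all weights are at most $W$. We will see that this
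never happens.

We prove by induction that, for $k<N$ and $i=1,2$,
\begin{equation}\label{inv}
z_{i,k}>0,\qquad\sigma_iy_k\le3\epsilon,\qquad
\sigma_iy_k\le H\mbox{ unless variable $i$ is low.}
\end{equation}
This is clear for $k=0$. Assume that it holds up to index $k$.

\medskip\noindent
\textbf{The iterations up to $k$.} We have
$\partial_iF=z_i+2\epsilon A(\sigma_iy/\epsilon)\cos(z_i/(2\epsilon))$ for $i=1,2$.
Since $\cos t\ge1-t$ for $t\ge0$, it follows that, at $x_0,\dots,x_k$,
\begin{equation}\label{dF}
0<\partial_iF\le z_i+2\epsilon,\qquad\mbox{and}\qquad
\partial_iF\ge2\epsilon\ \mbox{ if }\sigma_iy\le\epsilon .
\end{equation}
The derivative $\partial_3F$ vanishes unless $\sigma_iy>\epsilon$ for one $i$. That
variable is then low, and $|\partial_3F|\le4z_i\le4H$. A lifted variable is low and
has $\partial_pF=z_p\le H$. All prescriptions thus require perturbations of at most
$5H=\nu$, and they are carried out.

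At $x_0$, both $g_{i,0}$ and $d_{i,0}$ are at least $Z-2$ for $i=1,2$. Hence
$\phi_{i,0}\ge Z-2$ and
\begin{equation}\label{bigw}
w_{i,j}\ge2\kappa_\phi^2\ge8\qquad(i=1,2,\ j\ge0).
\end{equation}
By \eqref{free} and \eqref{bigw}, a lift leaves $z_p$ in
$[\beta H/(2W),H]\subset[h,H]$. By \eqref{dF} and AS.4, no other iteration increases
$z_i$. A low variable therefore remains low.

Again by \eqref{free}, each iteration increases $\sigma_py$, for the resulting
target $p$, by an amount in $[12h,H]$. This move starts from
$\sigma_py<2\epsilon$. It starts from $\sigma_py\le0$ if the target has just been
changed or is not low. The last two parts of \eqref{inv} follow for index $k+1$.

\medskip\noindent
\textbf{The distance to the bounds.} It remains to prove that $z_{i,k+1}>0$. We may
assume that variable $i$ is not lifted at iteration $k$ and that
$z_{i,k+1}\le H$. Let $j_0$ be the largest $j\le k$ such that $z_{i,j}>H$ or
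variable $i$ is lifted at iteration $j-1$. It exists because $z_{i,0}>H$, and
$z_{i,j_0}\ge h$.

At iterations $j_0+1,\dots,k$, variable $i$ is low and is not lifted, so the target
cannot be changed away from $i$. During these iterations, $y$ thus makes at most
two monotone sweeps in $[-3\epsilon,3\epsilon]$, with moves of at least $12h$. Hence
\begin{equation}\label{count}
k-j_0\le\epsilon/h .
\end{equation}
For $j_0\le j\le k$, we have $z_{i,j}\le H+|s_{i,j}|$, and
$|s_{i,j}|\le(z_{i,j}+2\epsilon)/8$ by \eqref{dF} and \eqref{bigw}. This gives
$z_{i,j}\le2\epsilon$ and $g_{i,j}\le4\epsilon$. Then \eqref{bigw}, AS.3 and
\eqref{interior} yield
\[
|s_{i,j}|\le\frac{\phi(\xi_{i,j},4\epsilon)}{2\kappa_\phi^2}
\le\tfrac12\,\phi(\tfrac14\xi_{i,j},\epsilon)
\le\tfrac12\,\phi(\xi_{i,j},\epsilon)\le\tfrac12\,\xi_{i,j}.
\]
Consequently
$J(\xi_{i,j})-J(\xi_{i,j+1})\le|s_{i,j}|/\phi(\frac12\xi_{i,j},\epsilon)\le\frac12$.
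Using \eqref{count}, \eqref{law} and $h<\epsilon$, we obtain
\[
J(\xi_{i,k+1})\ge J(\delta+h)-\tfrac12(k-j_0+1)
\ge\frac\epsilon h-\frac12\Big(\frac\epsilon h+1\Big)>0 .
\]
Thus $\xi_{i,k+1}>\delta$, and the induction is complete.

Finally, let $k<N$ and choose $i\in\{1,2\}$ with $\sigma_iy_k\le0$. This variable is
not lifted, so \eqref{dF} and \eqref{inv} give $g_{i,k}\ge2\epsilon$ and
$d_{i,k}=\xi_{i,k}>\delta$. Hence $x_k$ is not $(\epsilon,\delta)$-critical. \qed

\end{document}
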